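# A Nearly Linear Time, Width-Independent Approximation Algorithm for Budget-Constrained Markov Decision Processes with Fixed Discount

Claude

*Autonomous unpublished manuscript*

***Abstract*—Budget-constrained Markov decision processes (MDPs) are often solved by repeated calls to an unconstrained solver. If each of $m$ budgets may be overused by a factor of $1+\eta$, then $O(\eta^{-2}\log m)$ calls are known to suffice. That bound hides a polynomial in the *width*, the ratio of what a policy can spend to what a budget allows, and the known ways to avoid the width cost a factor of $m$. We ask whether one of these two factors must be paid, and show that neither must. Consider a feasible MDP with discount factor $\alpha$, nonnegative costs, positive budgets, and $Z$ nonzero coefficients. We give a deterministic algorithm that uses $\tilde O(Z/((1-\alpha)^2\eta^2))$ arithmetic operations and returns a stationary randomized policy overusing each budget by a factor of at most $1+\eta$. Its reward is at least the optimum minus $\delta$, and is at least the optimum itself whenever the budgets reduce the attainable reward by $\delta$ or more. The width, the magnitude of the rewards, and $1/\delta$ enter only through logarithms. The result extends to lower bounds on nonnegative returns and, given bounds on what an optimal policy spends, to costs of mixed sign. The main tool is a blocking-flow procedure for stochastic transitions in which every state keeps an inventory of continuations that are already paid for.**

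## I. Introduction

A budget-constrained Markov decision process (MDP) asks for a policy of maximum expected reward among those whose expected use of each of $m$ resources stays within a budget [1]. A large model may have a budget for every machine, road segment, or type of failure, so that $m$ is comparable to the number of states. Some of these budgets limit rare events, and are tiny compared with what a careless policy would spend.

Caramanis, Dimitrov, and Morton [4] asked whether budgets make an MDP intrinsically harder to solve. Their second algorithm combines an unconstrained solver with the experts framework. It returns a super-optimal policy that overuses each budget by a factor of at most $1+\eta$, and its stated running time is $O(\log m\cdot\mathrm{poly}(\log U)\cdot\eta^{-2})$ times that of value iteration, where $U$ is the magnitude of the input. The number of rounds in their analysis, however, is proportional to the square of the width $c_{\max}/((1-\alpha)b_{\min})$, which the notation treats as a constant. Here $c_{\max}$ is the largest cost, $b_{\min}$ is the smallest budget, and $\alpha$ is the discount factor.

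A sharper analysis cannot make this dependence logarithmic. Take one state, $m$ actions, $\alpha=1/2$, and unit budgets, and let action $i$ cost $m/2$ against budget $i$ alone. The uniform policy is feasible. Yet a mixture of $T$ deterministic stationary policies overuses some budget by a factor of at least $m/T$. So any method that mixes the policies returned by value iteration needs $m/(1+\eta)$ calls, and takes quadratic time on this input. Klein and Young [15] prove finer lower bounds for such methods. We ask whether the obstruction belongs to the problem: can the running time stated in [4] be attained when the width is not a constant?

This paper shows that it can, up to logarithmic factors. Let $Z$ be the number of nonzero coefficients in the model. For nonnegative costs and a feasible model, we obtain overuse $1+\eta$ and reward within $\delta$ of the optimum in
$$O\!\left(\frac{\log 2m}{\eta^2}\cdot\frac{Z}{(1-\alpha)^2}\cdot\log^8\frac{ZU}{\eta\delta}\right)$$
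arithmetic operations. The policy is super-optimal unless the budgets reduce the attainable reward by less than $\delta$ (Corollary IV.2). For fixed $\alpha$ and $\eta$ this is nearly the time needed to read the input, for any number of budgets and any initial distribution. Rewards may have either sign, and no strictly feasible policy is required. Theorem IV.1 also covers costs of mixed sign. The error is then measured against a supplied bound on the spending of one optimal policy, instead of the spending of the worst policy.

To our knowledge, every earlier algorithm loses a polynomial factor in the width, in $m$, or in the number of states on sparse instances. Lagrangian and first-order methods [14], [16], [20] have additive guarantees, and converting these to relative ones costs a polynomial in the width. The width-independent schemes of Garg and Könemann [9] and Young [21] make $\tilde O(m/\eta^2)$ calls to an unconstrained solver, for a total of $\tilde O(mZ/\eta^2)$ operations at fixed $\alpha$. Cutting-plane methods [4], [10] also make at least of order $m$ calls in the example above.

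The closest nearly linear time results concern two special structures. The first is explicit linear programs with nonnegative coefficients, which correspond to MDPs with one state. Young [22] solves mixed packing and covering programs in $\tilde O(Z/\eta^2)$ time, and pure packing or covering programs need only $\tilde O(Z/\eta)$; see [5] and its references. These results do not cover the flow equations of an MDP, which have coefficients of both signs. The second is capacitated flow along short paths, where blocking flows give width-independent algorithms [3], [12], [13]. These algorithms, like those for generalized flow [7], route along paths. In an MDP one action commits flow to all of its successors at once, and a branch of negligible probability can exhaust a budget.

Several of our ingredients are borrowed. Lazily updated labels come from maximum flow algorithms [6], [11], and Mądry [17] exploits monotone prices in a related way. Reduced charges are the potential-based reward shaping of [19]. The multiplier search follows [4], [8]. Boosting a routine with accurate cost and loose congestion by multiplicative weights [2], [9] is also done in [13]. What we add is the inventory procedure of Section III, and a way to repeat it so that objectives of either sign are handled with an error that does not scale with their range.

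Section II fixes notation. Section III gives the inventory procedure and uses it to optimize with nearly bounded loads. Section IV derives the algorithm for constrained MDPs, and Section V concludes.

## II. Basics of MDPs and Networks

Let $\mathcal S$ be a finite set of states, $A_s$ the finite set of actions at state $s$, and $\mathbf w$ the initial distribution. As in [4], the transition coefficients include the discount, so $\sum_{s'}p(s'\mid s,a)=\alpha\in(0,1)$. The discounted occupation measures of policies form the polytope
$$\mathbb X=\Big\{\mathbf x\ge0:\ \sum_{a}x_{s,a}=w_s+\sum_{s',a}p(s\mid s',a)\,x_{s',a},\ s\in\mathcal S\Big\},$$
and each point of $\mathbb X$ arises from a stationary randomized policy [1]. The constrained MDP is
$$z^*=\max\{\mathbf r\cdot\mathbf x:\ \mathbf x\in\mathbb X,\ \ \mathbf c_i\cdot\mathbf x\le b_i,\ i=1,\dots,m\}.\tag{1}$$
We assume that model (1) is feasible. Write $\mathbf c_i=\mathbf c_i^+-\mathbf c_i^-$ for the positive and negative parts of a row. We are given *scales* $B_i>0$ such that some optimal solution $\mathbf x^*$ satisfies
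$$|b_i|+\mathbf c_i^+\cdot\mathbf x^*\le B_i,\qquad i=1,\dots,m.\tag{2}$$
Call row $i$ a *budget* if $\mathbf c_i\ge0$ and $b_i>0$, and a *floor* if $\mathbf c_i\le0$ and $b_i<0$. For both kinds, $B_i=2|b_i|$ satisfies (2) automatically.

Let $Z$ be $m$ plus the number of nonzero transition and cost coefficients. Let $U\ge2$ bound $1/(1-\alpha)$, every $|r_{s,a}|$, and every $|c_{s,a,i}|/B_i$. For precisions $\eta,\delta\in(0,1]$, put $\Lambda=\ln(ZU/(\eta\delta))$. Running time means the number of arithmetic operations and comparisons.

**Networks.** We work with a hypergraph description of dynamic programs, as in [18]. A *network* has $N$ nodes, some of which are *leaves*. Each other node $v$ has a nonempty set $O(v)$ of *options*. Each option $a$ has a nonempty set of *input* nodes $u$, with coefficients $q_{a,u}>0$; for other nodes $q_{a,u}=0$. Making one unit of $v$ by option $a$ consumes $q_{a,u}$ units of each $u$.

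We draw an arc from $v$ to each input of each of its options. These arcs must form an acyclic graph, and $D$ denotes the largest number of nodes on a path. The *root* $o$ is a node that is neither a leaf nor an input. A network is *binary* if each node has at most two options and each option has at most two inputs.

A *plan* is a vector $\mathbf y\ge0$, indexed by options, that makes one unit of the root:
$$\sum_{a\in O(v)}y_a=\mathbb 1[v=o]+\sum_a q_{a,v}\,y_a\qquad\text{for every non-leaf }v.\tag{3}$$
The right-hand side is the *demand* at $v$. The demand at a leaf $\ell$ is its *load*, $L_\ell(\mathbf y)=\sum_aq_{a,\ell}\,y_a$.

Given a *charge* $g_a$ for each option and a *price* $\beta_\ell$ for each leaf, backward induction computes the values
$$V(\ell)=\beta_\ell,\qquad V(v)=\min_{a\in O(v)}\Big\{g_a+\sum_uq_{a,u}V(u)\Big\}.$$
Write $\Phi(\mathbf g,\boldsymbol\beta)=V(o)$. The *reduced charge* of $a\in O(v)$ is $\bar g_a=g_a+\sum_uq_{a,u}V(u)-V(v)\ge0$. Multiplying by $y_a$, summing, and using (3) gives, for every plan,
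$$\mathbf g\cdot\mathbf y+\boldsymbol\beta\cdot L(\mathbf y)=\Phi(\mathbf g,\boldsymbol\beta)+\bar{\mathbf g}\cdot\mathbf y.\tag{4}$$
Every non-leaf node has an option of reduced charge zero, so $\Phi(\mathbf g,\boldsymbol\beta)$ is the minimum of the left-hand side over plans. Adding $\boldsymbol\rho\cdot L(\mathbf y)$ to both sides and minimizing gives
$$\Phi(\bar{\mathbf g},\boldsymbol\rho)=\Phi(\mathbf g,\boldsymbol\beta+\boldsymbol\rho)-\Phi(\mathbf g,\boldsymbol\beta).\tag{5}$$

## III. An Inventory Approach

This section minimizes a linear function over the plans of a binary network, with a penalty on the largest load (see Theorem III.2). The result competes with every plan whose loads are at most one.

The obvious approach is to push flow down from the root. Its defect is that a node accepts flow before learning that a rare branch below it is overloaded. We pull instead. A node makes a unit only from inputs that are already in stock, so every commitment has been paid for at the leaves and nothing is ever retracted. Production occurs in lots of equal worth, whatever their physical size. A rare branch is therefore visited rarely if it is cheap, and often if it is expensive.

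**The Sweep.** Fix charges $\mathbf g\ge0$ and a number $\mu>0$, and let $\gamma=\mu/N$. Each node $v$ has a stock, initially zero, and a *label* $d(v)$. Each leaf starts with label $\gamma$. Each other node starts with its value under these prices, which is positive because every option has an input. A counter $Y_a$, initially zero, records the amount made by option $a$. The sweep calls Supply$(o)$ repeatedly until $N$ lots have been made at the root.

**Supply$(v)$:** Make one lot at $v$, or raise the label of $v$.

1) If $v$ is a leaf, add a *lot* of $\gamma/d(v)$ units to its stock, increase $d(v)$ by $\gamma$, and return.
2) Choose $a\in O(v)$ minimizing $\kappa_a=g_a+\sum_uq_{a,u}d(u)$. If $\kappa_a>(1+1/D)\,d(v)$, *relabel* $v$ by setting $d(v)=\kappa_a$, and return.
3) Let $\xi=\gamma/d(v)$. If some input $u$ of $a$ has stock less than $q_{a,u}\xi$, call Supply$(u)$ and go back to step 2.
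4) Withdraw $q_{a,u}\xi$ units from each input $u$. Add a *lot* of $\xi$ units to the stock of $v$, increase $Y_a$ by $\xi$, and return.

Labels never decrease. Moreover, $d(v)$ never exceeds the value of $v$ when the current leaf labels are used as prices. This holds initially, values only grow, and a relabel sets $d(v)$ to the Bellman expression evaluated at lower bounds.

**Counting Lots.** The bounds that follow hold at every moment of the sweep. Define the *worth* of a quantity of node $u$ as that quantity times the current label $d(u)$. Every lot is worth $\gamma$ when it is made. A lot made in step 4 pays the charge $g_a\xi$ and withdraws inputs, and
$$\text{charge paid}+\text{worth withdrawn}=\kappa_a\xi\le(1+1/D)\gamma.\tag{6}$$

Let $n(u)$ be the number of lots made at $u$. Let $I(u)$ be the total worth withdrawn from $u$, each withdrawal being valued when it occurs. For the root, put $I(o)=\mu$. We claim that
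$$\gamma\,n(u)\le I(u)+3\gamma.\tag{7}$$
This is clear if $u=o$ or $n(u)=0$. Otherwise consider the moment just before the latest lot at $u$. Label increases cannot reduce the worth of a stock, so the stock of $u$ is then worth at least $\gamma(n(u)-1)-I(u)$.

That lot ends a call issued in step 3 by a parent of $u$. When the call was issued, the stock of $u$ was worth less than $q_{a,u}\xi\,d(u)\le\kappa_a\xi\le2\gamma$. Between that moment and the lot, only the stocks and labels of strict descendants of $u$ changed. Hence $\gamma(n(u)-1)-I(u)<2\gamma$, which proves (7).

Define the *level* of a node as the number of nodes on a longest path ending there. The root has level 1, and arcs lead to strictly higher levels. Let $N_j$ be the number of nodes of level $j$, and let $n_j$ and $I_j$ be the sums of $n(u)$ and $I(u)$ over those nodes. Put $F_0=\mu$. For $1\le j\le D$, let $F_j$ be the sum of:

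- the charges paid at nodes of level at most $j$;
- $\gamma$ times the number of lots made at leaves of level at most $j$;
- the worth withdrawn by nodes of level at most $j$ from nodes of level greater than $j$.

Only nodes of lower level withdraw from level $j$, so $I_j$ is part of $F_{j-1}$. (For $j=1$ we have $I_1=F_0$.) Passing from $F_{j-1}$ to $F_j$ removes $I_j$ and, by (6), adds at most $(1+1/D)\gamma n_j$. By (7), $\gamma n_j\le I_j+3\gamma N_j\le F_{j-1}+3\gamma N_j$. Therefore
$$F_j\le F_{j-1}-I_j+(1+1/D)(I_j+3\gamma N_j)\le(1+1/D)(F_{j-1}+3\gamma N_j).$$
Since $F_0+3\gamma\sum_jN_j=4\mu$ and $(1+1/D)^D\le e$, both $F_D$ and every $F_{j-1}+3\gamma N_j$ are at most $4e\mu<11\mu$. We conclude that
$$n_j\le11N\ \text{ for all }j,\qquad \mathbf g\cdot\mathbf Y\le11\mu,\qquad\sum_{\text{leaves }\ell}n(\ell)\le11N.\tag{8}$$

**Running Time.** A leaf has label $\gamma(1+n(\ell))$. By (8), the leaf labels sum to at most $12\mu$, and none grows by a factor of more than $12N$. As $\mathbf g\ge0$, no value grows by a larger factor, and hence no label does. Each node is therefore relabeled at most $\ln(12N)/\ln(1+1/D)=O(D\log N)$ times. By (8), at most $11ND$ lots are made.

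Every finished call ends in a lot or a relabel, and at most $D$ calls are unfinished at once. Each pass through the steps takes constant time and ends in a return or a new call. So the sweep terminates in time $O(ND\log N)$.

**Extracting a Plan.** Let $\boldsymbol\rho$ be the final leaf labels, and let $\Delta=\Phi(\mathbf g,\boldsymbol\rho)$. The root label never exceeds $\Delta$, so the final stock $\sigma$ of the root satisfies $\sigma\ge N\gamma/\Delta=\mu/\Delta$.

Construct a plan $\mathbf y$ level by level, dividing the demand at each non-leaf $v$ among its options in proportion to the counters $Y_a$. If these counters are all zero, divide it arbitrarily. We show by induction that $\sigma\mathbf y\le\mathbf Y$. Suppose this holds for all options at levels below that of $v$. Then $\sigma$ times the demand at $v$ is at most $\sigma\mathbb 1[v=o]+\sum_aq_{a,v}Y_a$, which is at most the total amount made at $v$. For a non-leaf that total is $\sum_{a\in O(v)}Y_a$, which completes the induction step.

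It follows that $\mathbf g\cdot\mathbf y\le11\mu/\sigma\le11\Delta$. The $j$-th lot at a leaf has size $1/j$, so the same argument gives
$$\sigma L_\ell(\mathbf y)\le\sum_{j=1}^{n(\ell)}\frac1j\le\ln(30N).$$
We have proved the following.

**Lemma III.1.** *Given a binary network, charges $\mathbf g\ge0$, and $\mu>0$, the sweep finds in time $O(ND\log N)$ a plan $\mathbf y$ and prices $\boldsymbol\rho\ge0$ such that, with $\Delta=\Phi(\mathbf g,\boldsymbol\rho)$,*
$$\|\boldsymbol\rho\|_1\le12\mu,\qquad\mathbf g\cdot\mathbf y\le11\Delta,\qquad\mu\|L(\mathbf y)\|_\infty\le\Delta\ln(30N).$$

**Repeating the Sweep.** We next remove the factor 11 on the charges, and allow them to have either sign. When run on reduced charges, a sweep either returns a good plan or raises the dual value substantially. The latter cannot happen many times.

Fix arbitrary charges $\mathbf g$, a number $\mu>0$, and an integer $J\ge9$, and put $W=24J\ln(30N)$. Start from $\boldsymbol\beta^0=0$. In round $j=0,\dots,J-1$, run the sweep with parameter $\mu\ln(30N)$ on the reduced charges $\bar{\mathbf g}^j$ of $(\mathbf g,\boldsymbol\beta^j)$. Call its output $(\mathbf y^j,\boldsymbol\rho^j)$, and set $\boldsymbol\beta^{j+1}=\boldsymbol\beta^j+\boldsymbol\rho^j$.

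Write $\phi_j=\Phi(\mathbf g,\boldsymbol\beta^j)$. By (5), the quantity $\Delta$ of round $j$ equals $\phi_{j+1}-\phi_j$. By (4), $\boldsymbol\beta^j\ge0$, and Lemma III.1,
$$\mathbf g\cdot\mathbf y^j+\mu\|L(\mathbf y^j)\|_\infty\le\phi_j+\bar{\mathbf g}^j\cdot\mathbf y^j+\mu\|L(\mathbf y^j)\|_\infty\le\phi_j+12(\phi_{j+1}-\phi_j).$$
Let $\psi$ be the smallest left-hand side over the $J$ rounds. Rearranging gives $\psi-\phi_{j+1}\le\frac{11}{12}(\psi-\phi_j)$ for every $j$. Hence $\psi-\phi_J\le\theta(\psi-\phi_0)$, where $\theta=(11/12)^J\le e^{-J/12}\le1/2$.

Now let $\mathbf y^\circ$ be any plan with loads at most one. We have $\|\boldsymbol\beta^J\|_1\le12J\mu\ln(30N)=W\mu/2$, so $\phi_J\le\mathbf g\cdot\mathbf y^\circ+W\mu/2$. Thus
$$(1-\theta)(\psi-\mathbf g\cdot\mathbf y^\circ)\le W\mu/2+\theta(\mathbf g\cdot\mathbf y^\circ-\phi_0).$$
Both terms on the right are nonnegative, and $1-\theta\ge1/2$. This establishes the guarantee for the following algorithm.

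**Algorithm 1:** Linear optimization over plans with a penalty on the largest load.

1) Set $\boldsymbol\beta=0$.
2) Repeat $J$ times: compute the reduced charges of $(\mathbf g,\boldsymbol\beta)$, run the sweep on them with parameter $\mu\ln(30N)$, and add the resulting prices to $\boldsymbol\beta$.
3) Of the $J$ plans found, return one that minimizes $\mathbf g\cdot\mathbf y+\mu\|L(\mathbf y)\|_\infty$.

**Theorem III.2.** *Given a binary network, charges $\mathbf g$ of arbitrary sign, $\mu>0$, and an integer $J\ge9$, Algorithm 1 runs in time $O(JND\log N)$. With $W=24J\ln(30N)$, its output $\mathbf y$ satisfies*
$$\mathbf g\cdot\mathbf y+\mu\|L(\mathbf y)\|_\infty\le\mathbf g\cdot\mathbf y^\circ+W\mu+2e^{-J/12}\big(\mathbf g\cdot\mathbf y^\circ-\Phi(\mathbf g,0)\big)$$
*for every plan $\mathbf y^\circ$ with $\|L(\mathbf y^\circ)\|_\infty\le1$.*

## IV. A Penalized Experts Approach

This section solves model (1) by placing Algorithm 1 inside the experts framework (see Theorem IV.1). As in [4], each constraint is an expert, and each round solves a problem with one aggregated constraint. Our aggregated constraint includes a small penalty on the loads. That penalty pays for the second-order term in the regret, which is where the width would otherwise enter. Throughout, $\varepsilon=\eta/9$.

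**Unrolling the MDP.** Let $H=\lceil\ln(3U^2/(\varepsilon\delta))/(1-\alpha)\rceil$, so that
$$U\cdot\frac{\alpha^H}{1-\alpha}\le\frac{\varepsilon\delta}3.\tag{9}$$
We build a network with two leaves $i^+$ and $i^-$ for each row $i$, and a terminal leaf $\dagger$. Its other nodes are listed below; inputs with coefficient zero are omitted.

- The root has one option, with inputs $(s,0)$ and coefficients $w_s$.
- For $s\in\mathcal S$ and $0\le t<H$, node $(s,t)$ has an option for each $a\in A_s$. This option consumes $c^+_{s,a,i}/B_i$ units of $i^+$ and $c^-_{s,a,i}/B_i$ units of a node $K_i$, for each $i$. If $t<H-1$, it also consumes $p(s'\mid s,a)$ units of each $(s',t+1)$. If $t=H-1$, it consumes $\alpha$ units of $\dagger$ instead.
- Node $K_i$ has two options. *Claiming* consumes one unit of $i^-$, and *waiving* consumes $1/(2mU^2)$ units of $\dagger$.

The nodes $K_i$ let a plan decline credit from negative costs, so that a large credit need not create a large load.

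To make the network binary, replace each choice among many options by a balanced tree of two-way choices. Likewise, replace each long list of inputs by a balanced tree of one-option nodes. The new arcs into tree nodes have coefficient one. The added variables are determined linearly by the original ones, and loads are unchanged. The result has $N=O(HZ)$ and $D=O(H\log Z)$.

For a plan $\mathbf y$, let $\hat x_{s,a}=\sum_{t<H}y_{(s,t),a}$, and define
$$R(\mathbf y)=\mathbf r\cdot\hat{\mathbf x},\qquad f_i(\mathbf y)=L_{i^+}(\mathbf y)-L_{i^-}(\mathbf y)-b_i/B_i.$$
Since $\|\hat{\mathbf x}\|_1\le U$ and $\alpha^H\le1/2$, every plan satisfies
$$|R|\le U^2,\qquad L_{i^+}+L_{i^-}\le U^2,\qquad L_\dagger\le1,\qquad(\mathbf c_i\cdot\hat{\mathbf x}-b_i)/B_i\le f_i.\tag{10}$$

We compare against the following plan $\mathbf y^\circ$, which the algorithm does not know. It follows the stationary policy of $\mathbf x^*$ for $H$ periods, so that $\hat{\mathbf x}^\circ\le\mathbf x^*$ and $\|\mathbf x^*-\hat{\mathbf x}^\circ\|_1=\alpha^H/(1-\alpha)$. At $K_i$ it claims the whole demand or one unit, whichever is smaller. In the first case $f_i(\mathbf y^\circ)=(\mathbf c_i\cdot\hat{\mathbf x}^\circ-b_i)/B_i\le\varepsilon$ by (9). In the second case $f_i(\mathbf y^\circ)\le0$ by (2). Condition (2) also gives $L_{i^+}(\mathbf y^\circ)\le1$. Hence
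$$\|L(\mathbf y^\circ)\|_\infty\le1,\qquad f_i(\mathbf y^\circ)\le\varepsilon,\qquad R(\mathbf y^\circ)\ge z^*-\delta/3.\tag{11}$$

Conversely, a plan $\mathbf y$ defines a stationary policy $\pi(a\mid s)\propto\hat x_{s,a}$, arbitrary at states where $\hat{\mathbf x}$ vanishes. Let $P_\pi$ be its discounted transition matrix and $\mathbf x^\pi$ its occupation measure. Summing (3) over $t$ shows that the state marginals of $\hat{\mathbf x}$ equal $(I-P_\pi^\intercal)^{-1}(\mathbf w-\mathbf w')$. Here $\mathbf w'\ge0$ is the mass arriving in period $H$, and $\|\mathbf w'\|_1=\alpha^H$. The marginals of $\mathbf x^\pi$ equal $(I-P_\pi^\intercal)^{-1}\mathbf w$, so $\|\mathbf x^\pi-\hat{\mathbf x}\|_1=\alpha^H/(1-\alpha)$. By (9) and (10),
$$\mathbf r\cdot\mathbf x^\pi\ge R(\mathbf y)-\delta/3,\qquad(\mathbf c_i\cdot\mathbf x^\pi-b_i)/B_i\le f_i(\mathbf y)+\varepsilon.\tag{12}$$
It therefore suffices to find a plan with $R(\mathbf y)\ge R(\mathbf y^\circ)-\delta/3$ and $f_i(\mathbf y)\le8\varepsilon$ for all $i$.

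**One Aggregated Constraint.** Set $J=\lceil12\ln(42U^4/(\varepsilon\delta))\rceil$ and $W=24J\ln(30N)$. For a probability vector $\boldsymbol\lambda$ over the rows, define the following functions of a plan:
$$Q=1+\sum_i\lambda_i(L_{i^+}+L_{i^-}),\qquad M=1+\|L\|_\infty,\qquad h=\sum_i\lambda_if_i+\varepsilon Q+\frac{\varepsilon}{W}M.$$
Because $|b_i|\le B_i$, we have $|f_i|\le M$ and $\sum_i\lambda_i|f_i|\le Q$. The function $h$ is convex. By (10), $|h|\le2U^2$, and by (11), $h(\mathbf y^\circ)\le5\varepsilon$. We show how to find a plan with
$$h(\mathbf y)\le8\varepsilon,\qquad R(\mathbf y)\ge R(\mathbf y^\circ)-\delta/3.\tag{13}$$

Let $\nu\ge\nu_0=\delta/(9U^2)$. Up to an additive constant, $-R+\nu h$ equals $\mathbf g\cdot\mathbf y+\mu\|L(\mathbf y)\|_\infty$, where $\mu=\nu\varepsilon/W$ and
$$\mathbf g\cdot\mathbf y=-R(\mathbf y)+\nu\sum_i\lambda_i\big((1+\varepsilon)L_{i^+}(\mathbf y)-(1-\varepsilon)L_{i^-}(\mathbf y)\big).$$
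Let $\mathbf y_\nu$ be the output of Algorithm 1 on these data. By (10), $\mathbf g\cdot\mathbf y$ varies over plans by at most $2U^2+3\nu U^2\le21U^4\nu/\delta$. So the last term in Theorem III.2 is at most $\varepsilon\nu$. Also $W\mu=\varepsilon\nu$. The theorem thus gives
$$-R(\mathbf y_\nu)+\nu h(\mathbf y_\nu)\le-R(\mathbf y^\circ)+\nu h(\mathbf y^\circ)+2\varepsilon\nu.$$
With $E_\nu=h(\mathbf y_\nu)-7\varepsilon$, this implies
$$R(\mathbf y_\nu)-R(\mathbf y^\circ)\ge\nu E_\nu,\qquad|E_\nu|\le3U^2.\tag{14}$$

If $E_{\nu_0}\le\varepsilon$, then $\mathbf y_{\nu_0}$ satisfies (13), because $3U^2\nu_0=\delta/3$. Suppose instead that $E_{\nu_0}>\varepsilon$. At $\nu=2U^2/\varepsilon$, inequalities (10) and (14) force $E_\nu\le\varepsilon$. Bisection then finds, in $O(\Lambda)$ calls, multipliers $\nu_1<\nu_2\le\nu_1+\nu_0$ with $E_{\nu_1}>\varepsilon\ge E_{\nu_2}$. This step does not require $E_\nu$ to be monotone.

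Choose $\theta\in[0,1]$ with $\theta E_{\nu_1}+(1-\theta)E_{\nu_2}=\varepsilon$, and let $\mathbf y=\theta\mathbf y_{\nu_1}+(1-\theta)\mathbf y_{\nu_2}$. Convexity gives $h(\mathbf y)\le8\varepsilon$, and (14) gives
$$R(\mathbf y)-R(\mathbf y^\circ)\ge\nu_1\varepsilon+(1-\theta)(\nu_2-\nu_1)E_{\nu_2}\ge-\delta/3.$$
Thus (13) holds in both cases.

**Updating the Weights.** We keep a weight $\omega_i$ for each row, initially one. In round $j$, let $\boldsymbol\lambda=\boldsymbol\omega/\|\boldsymbol\omega\|_1$, and find a plan $\mathbf y^j$ satisfying (13). Evaluating all functions at $\mathbf y^j$, set
$$G=WQ+M,\qquad\tau_j=2\varepsilon/G,\qquad\omega_i\leftarrow\omega_i\,(1+\tau_jf_i+\tau_j^2f_i^2).\tag{15}$$
Since $|\tau_jf_i|\le2\varepsilon\le1$, the weight $\omega_i$ is multiplied by at least $\exp(\tau_jf_i)$.

For the total weight, note that $\sum_i\lambda_if_i=h-\varepsilon G/W\le8\varepsilon-\varepsilon G/W$. Also, $4WQM\le G^2$ gives
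$$\tau_j\sum_i\lambda_if_i^2\le\tau_jMQ\le\frac{\varepsilon G}{2W}.$$
So $\|\boldsymbol\omega\|_1$ is multiplied by at most
$$1+\tau_j\Big(8\varepsilon-\frac{\varepsilon G}{2W}\Big)=1+8\varepsilon\tau_j-\frac{\varepsilon^2}W\le\exp\Big(8\varepsilon\tau_j-\frac{\varepsilon^2}W\Big).$$
After $T=\lceil W\ln(2m)/\varepsilon^2\rceil$ rounds, every row therefore satisfies
$$\exp\Big(\sum_j\tau_jf_i(\mathbf y^j)\Big)\le\omega_i\le m\exp\Big(8\varepsilon\sum_j\tau_j-\frac{T\varepsilon^2}W\Big)\le\exp\Big(8\varepsilon\sum_j\tau_j\Big).$$
The functions $f_i$ and $R$ are affine. Hence the plan $\bar{\mathbf y}=\sum_j\tau_j\mathbf y^j/\sum_j\tau_j$ has $f_i(\bar{\mathbf y})\le8\varepsilon$ for all $i$, and $R(\bar{\mathbf y})\ge R(\mathbf y^\circ)-\delta/3$. By (11) and (12), its stationary policy has reward at least $z^*-\delta$ and violates row $i$ by at most $9\varepsilon B_i=\eta B_i$.

It remains to count operations. We have $J=O(\Lambda)$, $\log N=O(\Lambda)$, and $W=O(\Lambda^2)$. Also $N=O(Z\Lambda/(1-\alpha))$ and $D=O(\Lambda^2/(1-\alpha))$. One call to Algorithm 1 therefore takes time $O(Z\Lambda^5/(1-\alpha)^2)$. Each round makes $O(\Lambda)$ calls, and there are $O(\Lambda^2\log(2m)/\eta^2)$ rounds. This completes the proof of the main theorem.

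**Algorithm 2:** Width-independent approximation algorithm for model (1).

1) Unroll the MDP for $H$ periods into a binary network, and set every $\omega_i=1$.
2) In each of $T$ rounds, use Algorithm 1 and bisection on $\nu$ to find a plan satisfying (13), and update the weights by (15).
3) Average the plans with weights $\tau_j$, and return the stationary policy of the average.

**Theorem IV.1.** *Assume that model (1) is feasible and that the given scales satisfy (2). For $\eta,\delta\in(0,1]$, Algorithm 2 deterministically computes a stationary randomized policy whose occupation measure $\mathbf x$ satisfies*
$$\mathbf r\cdot\mathbf x\ge z^*-\delta,\qquad\mathbf c_i\cdot\mathbf x\le b_i+\eta B_i,\quad i=1,\dots,m.$$
*It uses $O\big(Z\Lambda^8\log(2m)/((1-\alpha)^2\eta^2)\big)$ arithmetic operations.*

**Super-Optimality.** Suppose that every row is a budget or a floor, and that $U$ also bounds every $|c_{s,a,i}|/|b_i|$. Let $\mathbf x^{\mathrm u}$ be optimal for the unconstrained MDP, with reward $z^{\mathrm u}\ge z^*$. For both kinds of row, $\mathbf c_i\cdot\mathbf x^{\mathrm u}-b_i\le U^2|b_i|$.

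Put $\theta=\eta/(3U^2)$ and $b_i'=b_i+\eta|b_i|/3$. The point $(1-\theta)\mathbf x^*+\theta\mathbf x^{\mathrm u}$ is feasible for the right-hand sides $b'_i$. So the optimal value with these right-hand sides is at least $z^*+\theta(z^{\mathrm u}-z^*)$.

Apply Theorem IV.1 to this relaxed model, with scales $2|b_i'|$ and with precisions $\eta/6$ and $\theta\delta$. This changes $\Lambda$ by only a constant factor. The output has reward at least $z^*+\theta(z^{\mathrm u}-z^*-\delta)$. It also satisfies $\mathbf c_i\cdot\mathbf x\le b_i'+\eta|b_i'|/3\le b_i+\eta|b_i|$. We obtain the following.

**Corollary IV.2.** *Assume that model (1) is feasible, that each row is a budget or a floor, and that $U$ also bounds every $|c_{s,a,i}|/|b_i|$. Within the time bound of Theorem IV.1, one can compute a stationary randomized policy that overuses each budget by a factor of at most $1+\eta$ and attains at least a fraction $1-\eta$ of each floor. Its reward is at least $z^*-\delta$. If the unconstrained optimal value is at least $z^*+\delta$, its reward is at least $z^*$.*

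## V. Summary

We have shown that the width is not an intrinsic cost of budget constraints. For fixed discount and precision, a feasible MDP with any number of nonnegative budgets can be solved to relative accuracy in the budgets in nearly linear time. Mixing the deterministic stationary policies returned by an unconstrained solver cannot achieve this. Our algorithm updates prices during the dynamic program, and uses inventories so that each state is visited in proportion to the worth that passes through it.

The result is theoretical. We count exact arithmetic operations and have not analyzed rounding or optimized the logarithmic factors. The running time is quadratic in $1/(1-\alpha)$, whereas that of value iteration is linear. One of the two factors comes from unrolling, which we use to keep the recursion in Supply acyclic. We leave open whether a sweep can be run directly on the cyclic MDP, and whether the dependence on $\eta$ can be lowered to the $1/\eta$ known for explicit packing programs.
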